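# The Limits of Private Online Learning on a Single Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang and Ye proved that, for almost every hypothesis class, a differentially private online learner can be forced to make $\Omega(\log T)$ mistakes in $T$ rounds. Their hard stream changes with $T$. We determine what one fixed infinite stream can force under pure differential privacy, and show that every class has exactly one of four behaviors. Trivial classes need only finitely many mistakes. For every other countable class, some stream forces infinitely many, yet their growth can be made arbitrarily slow almost surely. For uncountable classes that are countable unions of Littlestone classes, the rate is $\Theta(\log T)$. For all remaining classes it is linear. Against adaptive adversaries, the logarithmic case becomes linear too. The classification rests on a structural theorem: every class of finite Littlestone dimension is a countable union of classes of finite representation dimension.

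## 1 Introduction

Classifiers are often retrained on personal records for as long as they remain in service. Differential privacy (DP) [DMNS06] limits what the resulting sequence of models reveals about any one record. A basic question is how many extra mistakes this protection costs in the long run.

Without privacy, a class $\mathcal H$ of Littlestone dimension $\mathrm{LD}(\mathcal H)$ can be learned with at most $\mathrm{LD}(\mathcal H)$ mistakes, however long the stream is [Lit88]. Li, Wang and Ye [LWY24] showed that privacy changes this in two ways. First, $\Omega(\log T)$ expected mistakes are necessary in $T$ rounds unless $\mathcal H$ is *trivial*, meaning that it is a single function or a pair $\{f,1-f\}$. Second, under pure DP, an adaptive adversary can force $\Omega(T)$ mistakes for any infinite class. Against oblivious adversaries, pure DP learning is possible exactly when the representation dimension is finite.

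These lower bounds fix the horizon first and then build a stream for it. They do not say whether a private learner ever makes infinitely many mistakes on one stream. Concatenating the hard streams does not settle this, because the first of them may reveal the target. We ask how much of each lower bound survives when the stream is fixed first and $T$ then tends to infinity.

### 1.1 Main Results

We answer this question for every class. Call a class *$\sigma$-Littlestone* if it is a countable union of classes of finite Littlestone dimension. Table 1 gives the optimal growth of the number of mistakes for every fixed $\varepsilon>0$.

**Table 1: Mistakes of $\varepsilon$-DP learners on a single stream**

| Class | Example | Oblivious, almost surely | Oblivious, in expectation | Adaptive |
|---|---|---|---|---|
| Trivial | $\{f,1-f\}$ | finite [LWY24] | $O(1)$ [LWY24] | as for oblivious |
| Countable, nontrivial | points in $\mathbb N$ | unbounded, arbitrarily slow (Thms. 3.1, 3.3) | $o(\log T)$ and no better (Thms. 3.2, 3.3) | as for oblivious |
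| Uncountable, $\sigma$-Littlestone | lines in $\mathbb R^2$ | $\Theta(\log T)$ (Thms. 4.2, 4.4) | $\Theta(\log T)$ | linear (Thm. 4.6) |
| Not $\sigma$-Littlestone | thresholds on $\mathbb R$ | linear (Thm. 4.5) | linear | linear |

Each upper bound is attained by one learner on all streams, with constants that may depend on the stream. Each lower bound provides one hard stream or adversary for every learner. The linear lower bounds hold at infinitely many horizons, in expectation and hence with positive probability.

**Infinitely many mistakes, at no particular rate.** For every nontrivial class and every private learner, one stream causes infinitely many mistakes with probability arbitrarily close to $1/2$. For every $g(T)=o(\log T)$, one stream also causes at least $g(T)$ expected mistakes for infinitely many $T$.

Neither rate can be improved for a countable class. Given any unbounded nondecreasing $f$, we construct a learner that eventually stays below $f(T)$ mistakes almost surely and makes $o(\log T)$ in expectation, even against adaptive adversaries.

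**Where the logarithmic and linear bounds survive.** Both bounds of [LWY24] hold for a single adversary exactly when the class is uncountable. For uncountable Littlestone classes, one oblivious stream forces $(1-o(1))\ln T/\varepsilon$ mistakes with probability one.

**The Littlestone dimension replaces the representation dimension.** A Littlestone class can have infinite representation dimension [FX15], and then no uniform sublinear bound is possible under pure DP. Nevertheless, we show that every Littlestone class has a pure DP learner with $O(\log T)$ mistakes on every oblivious stream. Outside the $\sigma$-Littlestone classes, no pure DP learner beats random guessing on every stream.

The last case includes classes that are easy without privacy. Let the domain consist of the finite subsets of $\mathbb R$, and let $h_a(x)=\mathbb I[a\in x]$ for $a\in\mathbb R$. One positive example leaves finitely many candidates, so a non-private learner makes finitely many mistakes on every stream. Every infinite subclass has infinite Littlestone dimension, so the private rate is linear.

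### 1.2 Related Work

Golowich and Livni [GL21] showed that Littlestone classes are online learnable under approximate DP. Later work improved the dependence on the dimension [Lyu26] and obtained logarithmic bounds against adaptive adversaries [LWY25]. Sanyal and Ramponi [SR22] asked whether private mistake bounds must grow with the horizon. Lower bounds appear in [CLNSS24, DSS24, LWY24, San26]. As far as we know, all of them choose the stream after the horizon.

Guarantees that depend on the stream or the target are classical without privacy [Gol67]. Bousquet et al. [BHMHY21] characterized finitely many mistakes on every stream with realizable prefixes. Lu [Lu24] proved that a mistake bound depending only on the target exists exactly for $\sigma$-Littlestone classes. Our results show that the same condition characterizes sublinear learning on every stream under pure DP. Our linear lower bounds use the locking sequences of Blum and Blum [BB75].

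The representation dimension characterizes pure DP PAC learning [BNS19]. Feldman and Xiao [FX15] related it to one-way communication and separated it from the Littlestone dimension. Our decomposition theorem uses chains of small substructures, a standard method in infinite combinatorics [EH66]. Its main step is a concrete form of the bound on forking chains for a stable formula [She90]. Cohen and Shelah [CS16] give related representations of stable structures.

## 2 Preliminaries

**Notation.** A stream is an infinite sequence $S=(z_1,z_2,\dots)$ of examples $z_t=(x_t,y_t)\in\mathcal X\times\{0,1\}$. The domain $\mathcal X$ and the class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ are arbitrary nonempty sets. "Countable" includes finite.

### 2.1 Online Learning

In round $t$, a learner $\mathcal A$ outputs $h_t=\mathcal A(S)_t\in\{0,1\}^{\mathcal X}$ as a function of $z_1,\dots,z_{t-1}$ and a random seed. We require only that $h_t(x)$ be a random variable for each fixed $S,t,x$. Events about the output belong to the $\sigma$-algebra generated by these values. The number of mistakes is
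$$M(T)=\sum_{t\le T}\mathbb I[h_t(x_t)\ne y_t].$$

An adversary fixes a target $h\in\mathcal H$ and labels all examples by $h$. An *oblivious* adversary fixes the whole stream, which we then call *realizable*. An *adaptive* adversary chooses $x_t$ after seeing $h_1,\dots,h_{t-1}$. A *strong adaptive* adversary also sees $h_t$.

The *closure* of $\mathcal H$ consists of the functions that agree with some member of $\mathcal H$ on each finite set. If one requires only the finite prefixes of a stream to be realizable, as in [BHMHY21], our oblivious results apply with $\mathcal H$ replaced by its closure, by compactness.

The Littlestone dimension $\mathrm{LD}(\mathcal H)$ is the largest depth of a complete binary tree of points whose root-to-leaf labelings are all realized by $\mathcal H$. A *Littlestone class* has finite dimension. The Standard Optimal Algorithm (SOA) is a deterministic learner with at most $\mathrm{LD}(\mathcal H)$ mistakes [Lit88]. Binary search gives the following fact.

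**Fact 2.1.** Suppose $g_1,\dots,g_N\in\mathcal H$ and examples $(x_1,c_1),\dots,(x_N,c_N)$ satisfy $g_i(x_j)\ne c_j$ if and only if $i\le j$. Then $\mathrm{LD}(\mathcal H)\ge\lfloor\log_2N\rfloor$.

**Definition 2.2 ([BNS19]).** The representation dimension $\mathrm{RepDim}(\mathcal H)$ is the least $\ln N$ for which there is a random tuple of hypotheses $v_1,\dots,v_N$ with the following property. For every finitely supported distribution $\mathcal D$ labeled by a member of $\mathcal H$,
$$\Pr\big[\min_i\mathrm{error}_{\mathcal D}(v_i)\le1/4\big]\ge3/4.$$

**Fact 2.3 ([FX15]).** $\mathrm{LD}(\mathcal H)=O(\mathrm{RepDim}(\mathcal H)+1)$.

### 2.2 Differential Privacy

**Definition 2.4.** A learner is $(\varepsilon,(\delta_t))$-DP if, for all streams $S,S'$ that differ only in round $t$ and all events $O$,
$$\Pr[\mathcal A(S)\in O]\le e^\varepsilon\Pr[\mathcal A(S')\in O]+\delta_t.$$
It is $\varepsilon$-DP if every $\delta_t$ is zero.

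By the monotone class theorem, it suffices to check events about finitely many rounds.

**Fact 2.5 (Group privacy).** Let $\mathcal A$ be $\varepsilon$-DP and let $\Phi\ge0$ be a function of $h_1,\dots,h_t$. If $S$ and $S'$ differ in at most $k$ rounds before $t$, then $\mathbb E\,\Phi(\mathcal A(S))\le e^{\varepsilon k}\,\mathbb E\,\Phi(\mathcal A(S'))$.

**Choosing the privacy parameters.** The convention $\delta=o(1/T)$ of [LWY24] leads to pure DP when there is no horizon. Indeed, suppose that for every $T$ the first $T$ outputs are $(\varepsilon,\delta(T))$-DP, with $\delta(T)\to0$. An event about one prefix is also an event about every longer prefix, so the learner is $\varepsilon$-DP. We therefore use pure DP except in Section 3.1. Upper bounds assume $\varepsilon\le1$, and lower bounds hold for every $\varepsilon>0$.

## 3 Learning Countable Classes

Every nontrivial class has two members that agree at a point $u_0$ and disagree at a point $u_1$. As in [DSS24, LWY24], our hard streams use $u_0$ as a dummy example and occasionally insert $u_1$. The two lower bounds below hold for all nontrivial classes. We then match them for countable ones.

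### 3.1 A Stream with Infinitely Many Mistakes

After $k$ insertions, group privacy guarantees an error probability of only $e^{-\varepsilon k}/2$. These probabilities are summable, so a different argument is needed.

We take a weak limit $\varphi$ of the learner's error indicators at $u_1$. Its expectation is the learner's error probability in the distant future. By martingale convergence, $\varphi$ is almost determined by a finite prefix of the output. An example inserted after that prefix cannot affect the prefix, and privacy limits its effect on the small remainder. A sufficiently late example therefore barely changes the limiting error, and we can insert infinitely many.

**Theorem 3.1.** Let $\mathcal H$ be nontrivial and suppose $\liminf_t\delta_t=0$. For every $(\varepsilon,(\delta_t))$-DP learner and every $\beta>0$, there is a realizable stream on which the learner makes infinitely many mistakes with probability at least $1/2-\beta$.

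The constant $1/2$ is optimal for a class of size two, since the learner can guess the target at the start. The condition on $\delta_t$ is also optimal. If $\liminf_t\delta_t>0$, pass example $t$ to the SOA with probability $\delta_t$ and otherwise ignore it. This folklore learner is $(0,(\delta_t))$-DP and makes finitely many expected mistakes on any Littlestone class.

### 3.2 A Lower Bound in Expectation

Under pure DP, a finite prefix can reduce the error probability only by a constant factor. We adapt the greedy insertion and binary search of [LWY24] to an arbitrarily small starting error. This shows that every prefix has continuations with $c\ln T$ expected mistakes, where $c>0$ depends on the prefix. Repeating the construction with rapidly growing horizons gives the following.

**Theorem 3.2.** Let $\mathcal H$ be nontrivial and let $g(T)=o(\log T)$ be positive. For every $\varepsilon$-DP learner, there is a realizable stream with $\limsup_T\mathbb E[M(T)]/g(T)=\infty$.

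### 3.3 A Matching Upper Bound

Our learner tries hypotheses one at a time and returns to each at regular intervals. Two tests decide when to move on. A fast test runs in every round and limits each attempt to $O(\log T)$ mistakes, as in [LWY24, Appendix D.4]. A slow test runs at sparse checkpoints. Its threshold depends on the number of checkpoints passed, rather than on the time. Almost surely some attempt lasts forever, and that attempt must pass all later slow tests.

> **Algorithm 1: Learning a countable class**
>
> **Input:** an enumeration $g_0,g_1,\dots$ of $\mathcal H$, with repetitions allowed, and checkpoints $0=T_0<T_1<\cdots$.
>
> Let $\theta_t=16\ln(t+1)/\varepsilon$. For all $t\ge1$, draw independent $\rho_t\sim\mathrm{Lap}(4/\varepsilon)$, $\nu_t\sim\mathrm{Lap}(8/\varepsilon)$ and $\zeta_t\sim\mathrm{Lap}(2/\varepsilon)$. Set the stage number $a\gets1$ and its first round $s\gets1$.
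>
> For $t=1,2,\dots$:
> 1. Output $g_i$, where $2^i$ is the largest power of two dividing $a$. Read $z_t$.
> 2. The *fast test* fires if (mistakes in rounds $s,\dots,t$) $+\,\nu_t\ge2\theta_t+\rho_s$.
> 3. If $t=T_j$, the *slow test* fires if (mistakes in rounds $\max(s,T_{j-1}+1),\dots,t$) $+\,\zeta_j\ge\theta_j$.
> 4. If either test fires, set $a\gets a+1$ and $s\gets t+1$.

**Theorem 3.3.** Let $\mathcal H$ be countable and let $f$ be nondecreasing and unbounded. There is an $\varepsilon$-DP learner such that, against every strong adaptive adversary:

1. almost surely, $M(T)\le f(T)$ for all sufficiently large $T$;
2. $\mathbb E[M(T)]=o(\log T)$;
3. $\mathbb E[M(T)]\le C_h\ln(T+1)/\varepsilon$ for all $T$, where $C_h$ depends only on the target $h$.

By item 3, the learner also has the optimal worst-case dependence on $T$ for every nontrivial finite class.

## 4 Learning Uncountable Classes

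### 4.1 A Logarithmic Lower Bound

An uncountable Littlestone class lets the adversary present infinitely many examples without committing to a target.

**Lemma 4.1.** Every uncountable Littlestone class has an uncountable subclass $V$ and a function $c:\mathcal X\to\{0,1\}$ such that, for each $x$, only countably many $h\in V$ satisfy $h(x)\ne c(x)$.

We build a background stream labeled by $c$, always choosing a point where the learner is nearly most likely to deviate from $c$. A learner with few mistakes must then deviate with probability at most about $1/t$ at every point, in most rounds $t$. Uncountably many targets remain consistent with the entire background. We choose one that differs from $c$ and insert a point of disagreement at geometrically spaced rounds.

**Theorem 4.2.** Suppose $\mathcal H$ contains an uncountable Littlestone class. For every $\varepsilon$-DP learner, there is a realizable stream on which, almost surely,
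$$\liminf_{T\to\infty}\frac{M(T)}{\ln T}\ge\frac1\varepsilon.$$

### 4.2 Decomposing Littlestone Classes

To match this bound, we describe each hypothesis with finitely many bits and shared randomness, allowing a small error probability at each point.

We arrange the class in a well-ordered chain of smaller classes and give each hypothesis a parent from an earlier level. The key property is that, at any point $x$, only boundedly many levels contain a hypothesis that differs from its parent at $x$. Otherwise the class would contain long thresholds. A short hash of the level, together with descriptions inside that level, therefore describes the difference between a hypothesis and its parent. Every sequence of parents is finite, so finitely many differences suffice.

**Theorem 4.3.** Every Littlestone class is a countable union of classes of finite representation dimension.

### 4.3 Learning Against Oblivious Adversaries

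Our learner tries the pieces of this decomposition in turn. For one piece, [LWY24] gives $O(\log^2T\,(\log\log T)^2)$ mistakes, whereas we need $O(\log T)$. The subroutine in Appendix C.3 obtains this from known ingredients: weighted majority [LW94], updates triggered by the sparse vector technique [AFKT23], and votes over $O(\log T)$ draws from the exponential mechanism [Lyu26].

**Theorem 4.4.** Let $\mathcal H$ be $\sigma$-Littlestone. There is an $\varepsilon$-DP learner such that, on every realizable stream, $M(T)=O(\log T)$ almost surely and $\mathbb E[M(T)]\le C_h\ln(T+1)/\varepsilon$ for all $T$. Here $C_h$ depends only on the target.

Conversely, suppose a learner beats random guessing on every stream. Each target then has a *locking* prefix, after which no continuation makes the learner perform badly. Pure DP lets us replace this prefix by a fixed one at a finite cost. Grouping targets by the length and quality of their locking prefixes yields classes of finite representation dimension.

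**Theorem 4.5.** Suppose $\mathcal H$ is not $\sigma$-Littlestone. For every $\varepsilon$-DP learner, there is a realizable stream with $\limsup_T\mathbb E[M(T)]/T\ge1/2$.

### 4.4 Learning Against Adaptive Adversaries

Locking also applies to adaptive strategies. In an uncountable Littlestone class, uncountably many targets have locking strategies of the same length, and these targets contain a copy of the point functions. Following [LWY24], we then mix positive examples with likely false positives.

**Theorem 4.6.** Let $\mathcal H$ be uncountable. For every $\varepsilon$-DP learner, there is an adaptive adversary with
$$\limsup_{T\to\infty}\frac{\mathbb E[M(T)]}{T}\ge\min\Big\{\frac14,\frac1{72(e^\varepsilon-1)}\Big\}.$$

## 5 Discussion

Theorems 3.1–4.6 establish Table 1. Its first row follows from the algorithm in [LWY24, Appendix D.5], which does not need the horizon. We close with a limitation and two questions.

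**Explicit learners.** Theorem 4.3 uses the axiom of choice, and the resulting learner need not be jointly measurable in its seed and its examples. Our lower bounds apply to learners with any additional regularity. We do not know whether requiring Borel learners moves the boundary between the last two rows of the table.

**The leading constant.** Theorem 4.2 gives the coefficient $1/\varepsilon$, while the constant in Theorem 4.4 depends on the target. For which classes can the coefficient of $\ln T$ be bounded uniformly?

**Vanishing $\delta_t$.** Theorem 3.1 determines when a Littlestone class allows finitely many mistakes under $(\varepsilon,(\delta_t))$-DP. We have not classified the growth rates for uncountable classes in that model.

## References

[AFKT23] H. Asi, V. Feldman, T. Koren, K. Talwar. Near-optimal algorithms for private online optimization in the realizable regime. ICML 2023.

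[BB75] L. Blum, M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 1975.

[BHMHY21] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff. A theory of universal learning. STOC 2021.

[BNS19] A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of pure private learners. *JMLR*, 2019.

[CLNSS24] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. COLT 2024.

[CS16] M. Cohen, S. Shelah. Stable theories and representation over sets. *Mathematical Logic Quarterly*, 2016.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[DSS24] D. Dmitriev, K. Szabó, A. Sanyal. On the growth of mistakes in differentially private online learning: a lower bound perspective. COLT 2024.

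[EH66] P. Erdős, A. Hajnal. On chromatic number of graphs and set-systems. *Acta Math. Acad. Sci. Hungar.*, 1966.

[FX15] V. Feldman, D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM J. Comput.*, 2015.

[GL21] N. Golowich, R. Livni. Littlestone classes are privately online learnable. NeurIPS 2021.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 1967.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

[Lu24] Z. Lu. When is inductive inference possible? NeurIPS 2024.

[LW94] N. Littlestone, M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

[LWY24] B. Li, W. Wang, P. Ye. The limits of differential privacy in online learning. arXiv:2411.05483.

[LWY25] B. Li, W. Wang, P. Ye. Private online learning against an adaptive adversary: realizable and agnostic settings. arXiv:2510.00574.

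[Lyu26] X. Lyu. Private learning of Littlestone classes, revisited. STOC 2026.

[San26] A. Sanyal. Private online learning and prediction for Littlestone classes. arXiv:2610.06822.

[She90] S. Shelah. *Classification Theory*, second edition. North-Holland, 1990.

[SR22] A. Sanyal, G. Ramponi. Do you pay for privacy in online learning? COLT 2022, open problem.

## A Additional Preliminaries

**Lemma A.1 (Hoeffding–Azuma).** Suppose $Z_1,\dots,Z_n\in[a,b]$ and each $Z_i$ has conditional mean at most zero given the past. For $\lambda,s\ge0$,
$$\mathbb E\,e^{\lambda\sum_iZ_i}\le e^{\lambda^2n(b-a)^2/8},\qquad \Pr\Big[\sum_iZ_i\ge s\Big]\le e^{-2s^2/(n(b-a)^2)}.$$

**Lemma A.2 (see [DR14]).**

1. Adding $\mathrm{Lap}(1/\varepsilon)$ to a query of sensitivity one is $\varepsilon$-DP. Also, $\Pr[|\mathrm{Lap}(b)|\ge s]=e^{-s/b}$.
2. AboveThreshold adds $\mathrm{Lap}(2/\varepsilon)$ to a threshold once. It adds fresh $\mathrm{Lap}(4/\varepsilon)$ noise to each query of sensitivity one, and stops when a noisy query reaches the noisy threshold. It is $\varepsilon$-DP.
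3. If $|\ell-\ell'|\le1$ pointwise, the probability densities proportional to $e^{-\eta\ell}$ and $e^{-\eta\ell'}$ differ by a factor of at most $e^{2\eta}$.

A *finite strategy* is a deterministic adaptive adversary for finitely many rounds that inspects the learner's hypotheses only on a fixed finite set.

**Lemma A.3.** Consider two finite strategies of length $T$ that inspect only the finite set $Y$. Let $o$ be a table of values of $h_1,\dots,h_T$ on $Y$. If the example sequences that the strategies produce on $o$ differ in at most $k$ rounds, then their probabilities of observing $o$ from an $\varepsilon$-DP learner differ by a factor of at most $e^{\varepsilon k}$.

*Proof.* Fix the learner's seed. By induction on the round, a strategy observes $o$ exactly when the learner yields $o$ on the fixed sequence that the strategy produces on $o$. Apply Fact 2.5 to the two fixed sequences. ∎

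## B Proofs from Section 3

Let $z^0$ be the point $u_0$ with the common label of the two hypotheses. Given a label $y$ and a set $F\subseteq\mathbb N$, let $S_F$ contain $(u_1,y)$ in the rounds of $F$ and $z^0$ elsewhere. This stream is realizable for either choice of $y$.

Put $e_t=\mathbb I[h_t(u_1)\ne y]$, and let $p_F(t)$ be its expectation on $S_F$. This probability depends on $F$ only through $F\cap[t-1]$.

### B.1 Proof of Theorem 3.1

Choose an infinite set $W$ of rounds along which $\delta_t\to0$. The stream $S_\emptyset$ does not depend on $y$. We can therefore choose $y$ and shrink $W$ so that $p_\emptyset(t)\ge1/2$ for all $t\in W$. All limits below are along $W$.

For finite $F$, let $P_F$ be the law of $(e_1,e_2,\dots)$ on $S_F$. Let $\mu$ be a mixture of these countably many laws with positive weights. Each $P_F$ has a bounded density with respect to $\mu$.

The coordinate functions $e_t$ are bounded in $L^2(\mu)$. After shrinking $W$ again, they converge weakly to a function $\varphi$ with values in $[0,1]$. Writing $a(F)=\mathbb E_{P_F}\varphi$, we obtain
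$$p_F(t)\to a(F)\quad\text{for every finite }F.\tag{1}$$
In particular, $a(\emptyset)\ge1/2$.

Fix a finite $F$, and let $\varphi_t=\mathbb E_{P_F}[\varphi\mid e_1,\dots,e_t]$, taken with values in $[0,1]$. The first $t$ outputs do not depend on example $t$. Thus $\varphi_t$ has mean $a(F)$ under both $P_F$ and $P_{F\cup\{t\}}$. Integrating the privacy inequality over the level sets of $|\varphi-\varphi_t|$ gives
$$|a(F\cup\{t\})-a(F)|\le\mathbb E_{P_{F\cup\{t\}}}|\varphi-\varphi_t|\le e^\varepsilon\,\mathbb E_{P_F}|\varphi-\varphi_t|+\delta_t\to0,\tag{2}$$
where the limit follows from martingale convergence.

Start with $F_0=\emptyset$. Given a finite $F_{k-1}$ with $a(F_{k-1})>1/2-\beta$, use (1) and (2) to choose $t_k$ beyond all its elements such that
$$p_{F_{k-1}}(t_k)>1/2-\beta\quad\text{and}\quad a(F_{k-1}\cup\{t_k\})>1/2-\beta.$$
Set $F_k=F_{k-1}\cup\{t_k\}$ and $F=\bigcup_kF_k$. On $S_F$, each round $t_k$ is a mistake with probability greater than $1/2-\beta$. By the reverse Fatou lemma, infinitely many are mistakes with probability at least $1/2-\beta$. ∎

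### B.2 Proof of Theorem 3.2

This time choose $y$ so that $W=\{t:p_\emptyset(t)\ge1/2\}$ satisfies $|W\cap[T]|\ge T/2$ for infinitely many $T$. One of the two labels has this property.

**Lemma B.1.** For every $n$ and $F\subseteq[n]$, there is $c>0$ with the following property. For infinitely many $T$, some $F'\subseteq[T]$ with $F'\cap[n]=F$ satisfies $\mathbb E[M(T)]\ge c\ln T$ on $S_{F'}$.

*Proof.* Let $p=e^{-\varepsilon|F|}/2$, so that $p_F(t)\ge p$ on $W$. Take a large $T$ for which $W'=W\cap(n,T]$ has at least $T/3$ elements. Put
$$m=\lfloor\tfrac12\log_2T\rfloor,\qquad k=\lfloor p^2m/(64\varepsilon)\rfloor.$$

For $s\in W'$, construct $F_s$ from $F$ as follows. For $t=s,\dots,T$, add $t$ whenever the current set gives error probability at least $p/2$ in round $t$. If some $F_s$ gains more than $k$ elements, its stream causes at least $(k+1)p/2$ expected mistakes, which proves the lemma. Suppose none does.

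For $i=0,\dots,2^m-1$, let $s_i$ be the least element of $W'\setminus\bigcup_{j<i}F_{s_j}$. It exists because $2^mk<T/3$. Since $s_j\in F_{s_j}$, the sequence is strictly increasing. By construction,
$$p_{F_{s_i}}(s_j)\ge p\ \text{ for }j\le i,\qquad p_{F_{s_i}}(s_j)<p/2\ \text{ for }j>i.\tag{3}$$

Let $I$ be uniform on $\{0,\dots,2^m-1\}$, with binary digits $I_1,\dots,I_m$, most significant first. Let $J_\ell$ have digits $I_1,\dots,I_{\ell-1},1,0,\dots,0$. Then $J_\ell\le I$ exactly when $I_\ell=1$. Define
$$Z=\sum_{\ell=1}^m(2I_\ell-1)\,e_{s_{J_\ell}}.$$

If the learner runs on $S_{F_{s_I}}$, then (3) gives $\mathbb EZ\ge mp/4$. If it runs on $S_F$, its output is independent of $I$. Conditioned on that output, the terms of $Z$ are martingale differences in $[-1,1]$, so $\mathbb Ee^{\lambda Z}\le e^{\lambda^2m/2}$. Jensen's inequality and group privacy now give
$$\lambda mp/4\le\varepsilon k+\lambda^2m/2.$$
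Taking $\lambda=p/4$ yields $\varepsilon k\ge mp^2/32$, a contradiction. ∎

To prove the theorem, start from the empty prefix and apply the lemma repeatedly. At step $j$ it supplies a constant $c_j>0$. Choose the next prefix length $T_j$ larger than the previous one and so large that $c_j\ln T_j\ge j\,g(T_j)$. The limiting stream satisfies $\mathbb E[M(T_j)]\ge j\,g(T_j)$ for all $j$. ∎

### B.3 Proof of Theorem 3.3

Run Algorithm 1 with checkpoints satisfying $\min\{f(T_j),\ln\ln T_j\}\ge(j+1)^2$ for $j\ge1$.

*Privacy.* Fix a finite transcript of test outcomes. It determines the stages and the hypotheses. Its probability is a product with one factor for the fast tests of each stage and one for each slow test. The fast tests of a stage are a run of AboveThreshold with parameter $\varepsilon/2$, on the mistake counts minus $2\theta_t$. Each slow test is $\varepsilon/2$-DP. Changing one example affects at most one factor of each kind, so the product changes by at most $e^\varepsilon$.

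*Mistakes.* Let $K$ be the number of variables among all $\rho_t,\nu_t,\zeta_t$ whose absolute value is at least the corresponding $\theta_t$. Let $\Lambda=\sup_t\max\{|\rho_t|,|\nu_t|\}/\theta_t$.

Each noise variable with index $t$ reaches $w\theta_t$ in absolute value with probability at most $(t+1)^{-2w}$. Hence $K$ is a sum of independent indicators with summable means, and $\Lambda$ has an exponential tail. Both second moments are bounded by absolute constants.

Let the target be $g_i$. A stage using $g_i$ has no mistakes. It can end only if $|\nu_t|\ge\theta_t$, $|\rho_s|\ge\theta_s$ or $|\zeta_j|\ge\theta_j$ for one of its own noise variables. So at most $K$ such stages end. Any $2^{i+1}$ consecutive stages include one using $g_i$, so there are at most $2^{i+1}(K+1)$ stages in total.

The fast test limits each stage to $2(1+\Lambda)\theta_T+1$ mistakes by round $T$. Since $\theta_T\ge1$,
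$$M(T)\le2^{i+1}(K+1)(2\Lambda+3)\,\theta_T.\tag{4}$$
This holds whatever the adversary does, and Cauchy–Schwarz gives item 3.

Almost surely $K$ is finite, so some stage lasts forever. For all large $j$, the window $(T_{j-1},T_j]$ lies in this stage, its slow test does not fire, and $|\zeta_j|<\theta_j$. The window then contains at most $2\theta_j$ mistakes. Thus $M(T_j)\le j^2$ for all large $j$. For $T\in(T_{j-1},T_j]$ it follows that
$$M(T)\le j^2\le\min\{f(T),\ln\ln T\}.$$
This proves item 1 and shows that $M(T)/\theta_T\to0$ almost surely. Dominated convergence, using (4), gives item 2. ∎

## C Proofs from Section 4

### C.1 Proofs of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* Let $V$ be an uncountable subclass of least Littlestone dimension $d$. Suppose both restrictions of $V$ at a point $x$ were uncountable. Both would have dimension at least $d$, giving $\mathrm{LD}(V)\ge d+1$. So exactly one is uncountable, and we let $c(x)$ be its label. ∎

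*Proof of Theorem 4.2.* Take $V$ and $c$ from the lemma. We construct a stream $S_0=((x_t,c(x_t)))_t$ inductively. Given $x_1,\dots,x_{t-1}$, define the following count and events, which depend only on the outputs:
$$N_t=\sum_{s<t}\mathbb I[h_s(x_s)\ne c(x_s)],\qquad E_t(x)=\{h_t(x)\ne c(x)\text{ and }N_t\le\ln^2t\}.$$
Let $q_t=\sup_x\Pr[E_t(x)]$ on the prefix constructed so far. Choose $x_t$ with $\Pr[E_t(x_t)]\ge q_t/2$.

Every occurrence of $E_t(x_t)$ increases the count. So at most $\ln^2T+1$ of these events occur by round $T$, and
$$\sum_{t\le T}q_t\le2(\ln^2T+1).\tag{5}$$

All but countably many members of $V$ agree with $c$ on every $x_t$. Choose such an $h\ne c$ and a point $u$ with $h(u)\ne c(u)$.

Partition time into consecutive blocks, where block $k$ has length $\lceil k^4e^{\varepsilon k}\rceil$ and ends at $T_k$. Then $\ln T_k=\varepsilon k+O(\log k)$, with $\varepsilon$ fixed. By (5), block $k$ contains a round $t_k$ with $q_{t_k}=O(k^{-2}e^{-\varepsilon k})$. Obtain $S$ from $S_0$ by placing $(u,h(u))$ in every round $t_k$. This stream is labeled by $h$.

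On $S$, group privacy gives $\Pr[E_{t_k}(u)]\le e^{\varepsilon k}q_{t_k}=O(k^{-2})$. By Borel–Cantelli, almost surely the following holds for all large $k$: either round $t_k$ is a mistake, or $N_{t_k}>\ln^2t_k$.

Take $K$ large and consider $K^{2/3}\le k\le K$. If all these rounds $t_k$ are mistakes, then $M(T_K)\ge K-K^{2/3}$. Otherwise $N_{t_k}>\ln^2t_k$ for one of them. Every unchanged round counted by $N_{t_k}$ is a mistake, and $t_k\ge e^{\varepsilon(k-1)}$. Hence
$$M(T_K)\ge\varepsilon^2(K^{2/3}-1)^2-K\ge K.$$
In both cases $M(T_K)\ge(1-o(1))K$. Since $\ln T_{K+1}=(1+o(1))\varepsilon K$, the theorem follows. Fatou's lemma gives the same bound in expectation. ∎

### C.2 Proof of Theorem 4.3

A *code* is a random sequence of hypotheses $(v_1,v_2,\dots)$. It *covers* a function $h$ if, for every $\beta>0$, there is a random index $I$ on the same probability space, taking finitely many values, such that
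$$\Pr[v_I(x)\ne h(x)]\le\beta\quad\text{for every }x.$$

It suffices to find a code that covers every member of $\mathcal H$. Indeed, let $\mathcal H_N$ contain the hypotheses for which $\beta=1/16$ is attained with $I\le N$. Markov's inequality gives $\Pr[\mathrm{error}_{\mathcal D}(v_I)>1/4]\le1/4$, so $\mathrm{RepDim}(\mathcal H_N)\le\ln N$. The classes $\mathcal H_N$ cover $\mathcal H$.

Let $d=\mathrm{LD}(\mathcal H)$. Replace $\mathcal H$ by its closure. This preserves $d$, because a tree of finite depth contains finitely many points.

**Step 1: saturated sets.** For a finite realizable sequence $\sigma$, let $f_\sigma$ be the hypothesis of the SOA after reading $\sigma$. For every $h\in\mathcal H$ and $Y\subseteq\mathcal X$,
$$f_\sigma=h\text{ on }Y\text{ for some }\sigma\text{ with points in }Y.\tag{6}$$
To obtain $\sigma$, feed the SOA counterexamples from $Y$ until none remains. This takes at most $d$ steps.

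Fix two kinds of finite witness sets:

- For each $\sigma$ with $f_\sigma\notin\mathcal H$, fix a finite set on which $f_\sigma$ agrees with no member of $\mathcal H$. It exists because $\mathcal H$ is closed.
- For each finite tuple $\sigma_1,\dots,\sigma_k$, fix a finite set on which $x\mapsto(f_{\sigma_1}(x),\dots,f_{\sigma_k}(x))$ attains all its values.

Call $Y$ *saturated* if it contains the witness sets of all sequences and tuples with points in $Y$. Iterating these operations countably many times gives a least saturated superset of any $Y$, of cardinality at most $\max\{|Y|,\aleph_0\}$. The union of a nonempty chain of saturated sets is saturated.

Let $G(Y)$ consist of the $f_\sigma\in\mathcal H$ for which $\sigma$ has points in $Y$. Then $|G(Y)|\le\max\{|Y|,\aleph_0\}$. For saturated $Y$, equation (6) and the two kinds of witnesses give, respectively:

(a) Every $h\in\mathcal H$ agrees on $Y$ with some member of $G(Y)$.

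(b) For any $x\in\mathcal X$ and finitely many members of $G(Y)$, there is a point of $Y$ where each of them takes the same value as at $x$.

**Step 2: levels and parents.** We prove by induction on cardinality that every $G\subseteq\mathcal H$ is covered by a code. A countable class is covered by a list of its members. Suppose $|G|=\kappa$ is uncountable.

By (6) with $Y=\mathcal X$, we can write $G=\{f_{\sigma_\xi}:\xi<\kappa\}$. For $\alpha<\kappa$, let $Y_\alpha$ be the least saturated set containing the points of all $\sigma_\xi$ with $\xi<\alpha$. Put $G_\alpha=G(Y_\alpha)$.

Both chains are increasing. At a limit ordinal, each term is the union of its predecessors, since all the operations have finitely many arguments. Moreover, $|G_\alpha|<\kappa$ and $G\subseteq G^*:=\bigcup_{\alpha<\kappa}G_\alpha$.

Each $h\in G^*\setminus G_0$ therefore lies in $G_{\alpha+1}\setminus G_\alpha$ for a unique $\alpha$, its *level*. By (a), choose a *parent* $h^-\in G_\alpha$ that agrees with $h$ on $Y_\alpha$. Define
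$$B(x)=\{\alpha:\text{some }h\text{ of level }\alpha\text{ has }h(x)\ne h^-(x)\}.$$

**Step 3: each $B(x)$ is small.** Let $b$ be a finite number such that every two-coloring of the pairs in $[b]$ has a monochromatic set of size $2^{d+1}$. We claim that $|B(x)|<b$.

Otherwise take $\alpha_1<\dots<\alpha_b$ in $B(x)$. For each $i$, take a witnessing hypothesis and its parent. Name them $g_i^0,g_i^1$ so that $g_i^y(x)=y$. They belong to $G_{\alpha_i+1}$ and agree on $Y_{\alpha_i}$.

By (b), there is $x_j\in Y_{\alpha_j+1}$ with $g_i^y(x_j)=y$ for all $i\le j$ and both $y$. For $i>j$ we have $x_j\in Y_{\alpha_i}$, so $g_i^0(x_j)=g_i^1(x_j)$. Color the pair $\{j,i\}$ by this common value.

On a monochromatic set of color $y$, we have $g_i^{1-y}(x_j)\ne y$ exactly when $i\le j$. Fact 2.1 gives $\mathrm{LD}(\mathcal H)\ge d+1$, a contradiction.

**Step 4: the code.** By induction, each $G_\alpha$ has a code $(v_n^\alpha)_n$. Work on the product of their probability spaces, together with independent uniform infinite bit strings $r_\alpha$ for $\alpha<\kappa$. For a finite bit string $s$ and integers $n,n'\ge1$, define
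$$w_{s,n,n'}(x)=\bigoplus_{\substack{\alpha\in B(x)\\ s\text{ is a prefix of }r_\alpha}}\big(v^{\alpha+1}_n(x)\oplus v^{\alpha+1}_{n'}(x)\big).$$
Each value is a random variable because $B(x)$ is finite. The new code lists, in a fixed order, all finite XORs of the countably many random functions $w_{s,n,n'}$ and $v^0_n$. It covers $G_0$. By a union bound, the functions it covers are closed under XOR.

Let $h$ have level $\alpha$. Take indices $I,I'$ for $h,h^-$ in the code of $G_{\alpha+1}$, each with error $\beta$. Let $s$ be the first $\ell$ bits of $r_\alpha$. The triple $(s,I,I')$ takes finitely many values.

Fix $x$. Except with probability $b2^{-\ell}$, no level in $B(x)\setminus\{\alpha\}$ matches $s$. In that case there are two possibilities:

- If $\alpha\notin B(x)$, then $w_{s,I,I'}(x)=0=h(x)\oplus h^-(x)$.
- If $\alpha\in B(x)$, then $w_{s,I,I'}(x)=v_I^{\alpha+1}(x)\oplus v_{I'}^{\alpha+1}(x)$.

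Hence $w_{s,I,I'}(x)$ differs from $h(x)\oplus h^-(x)$ with probability at most $b2^{-\ell}+2\beta$. This can be made arbitrarily small, so the code covers $h\oplus h^-$.

A parent either lies in $G_0$ or has a smaller level. Repeatedly taking parents therefore reaches $G_0$ in finitely many steps. Every member of $G^*$ is thus a finite XOR of covered functions, which completes the induction. ∎

### C.3 Proof of Theorem 4.4

**Lemma C.1.** Let $G$ have finite representation dimension and let $T\ge4$. There is an $\varepsilon$-DP algorithm for at most $T$ rounds, which may announce that it halts, with the following guarantee. On each fixed input, with probability at least $1-3/T^2$:

1. it makes at most $C_G\ln T/\varepsilon$ mistakes, where $C_G$ depends only on $G$;
2. if the input is labeled by a member of $G$, it does not halt.

*Proof.* Let $r=\lceil\mathrm{RepDim}(G)\rceil+1$. Let $P$ be the law of a uniformly chosen entry of the tuple in Definition 2.2. For every finitely supported $\mathcal D$ labeled by a member of $G$,
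$$P(\mathrm{error}_{\mathcal D}\le1/4)\ge e^{-r}.\tag{7}$$
Set $K=200r+1$, $m=\lceil72\ln T\rceil$ and $\eta=\varepsilon/(4Km)$.

The algorithm runs in phases. At the start of a phase, let $R$ be the multiset of examples on which it has erred. Let $\ell_R(v)$ count the errors of $v$ on $R$. Draw $m$ independent hypotheses from $\pi(dv)\propto e^{-\eta\ell_R(v)}P(dv)$, for example by rejection sampling.

Output their majority vote until AboveThreshold fires on the number of mistakes in this phase, using parameter $\varepsilon/2$ and threshold $0.15/\eta$. Halt after $K$ completed phases.

*Privacy.* Fix the draws and the test outcomes. Changing one example changes each $\ell_R$ by at most one and affects one run of AboveThreshold. The density of the transcript changes by at most $e^{2\eta Km+\varepsilon/2}=e^\varepsilon$.

*Item 1.* Except with probability $2/T^2$, all of the at most $2T$ noise variables have magnitude at most $24\ln T/\varepsilon$. Note that $48\ln T/\varepsilon+1\le0.05/\eta$. Each phase then has at most $0.2/\eta$ mistakes, and each completed phase has at least $0.1/\eta$. The total is at most $0.2K/\eta=O(r^2\ln T/\varepsilon)$.

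*Item 2.* If a fixed example has error probability below $1/3$ under $\pi$, the majority errs on it with probability at most $e^{-m/18}\le T^{-4}$. Take a union bound over phases and examples. Except with probability $T^{-2}$, every mistake is on an example with error probability at least $1/3$ under the current $\pi$.

Assume both good events, and consider $Z=\int e^{-\eta\ell_R}\,dP$. Since $e^{-u}\le1-0.9u$ on $[0,0.2]$, a phase with $n$ mistakes multiplies $Z$ by at most $1-0.3\eta n$. Applying (7) to the empirical distribution of $R$ gives
$$e^{-r-\eta|R|/4}\le Z\le e^{-0.3\eta|R|}.$$
Thus $\eta|R|\le20r$. Completing $K$ phases would give $\eta|R|\ge0.1K>20r$, so the algorithm does not halt. ∎

By Theorem 4.3, write $\mathcal H=\bigcup_{i\ge1}\mathcal H_i$ with each piece of finite representation dimension. Divide time into epochs of lengths $L_j=2^{2^j}$ for $j\ge1$. In epoch $j$, run the algorithm of Lemma C.1 for $\mathcal H_1$ with horizon $L_j$. When it halts, start a fresh run for $\mathcal H_2$ on the remaining examples, and so on. Given the transcript, each example is read by only one run, so the learner is $\varepsilon$-DP.

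Suppose the target lies in $\mathcal H_i$. Conditioned on its starting round, each run has a fixed input. Except with probability $3i/L_j^2$, epoch $j$ therefore has at most $\sum_{l\le i}C_{\mathcal H_l}\ln L_j/\varepsilon$ mistakes.

Almost surely only finitely many epochs are exceptional. Their total expected cost is at most $\sum_j3i/L_j<\infty$. Finally, if round $T$ lies in epoch $j\ge2$, then $\sum_{l\le j}\ln L_l\le4\ln T$. Both claims follow. ∎

### C.4 Proof of Theorem 4.5

Suppose $\limsup_T\mathbb E[M(T)]/T<1/2$ on every realizable stream. We show that $\mathcal H$ is $\sigma$-Littlestone.

For each $h\in\mathcal H$, there are integers $n,q\ge1$ and a sequence $\sigma_h$ of length $n$, labeled by $h$, with the following property. Every extension labeled by $h$, of any length $T\ge n$, satisfies
$$\mathbb E[M(T)]\le(1/2-1/q)T.\tag{8}$$
Otherwise, for $q=1,2,\dots$, we could append one example and then extend the sequence to violate (8). The limiting stream would contradict our assumption.

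Let $\mathcal H_{n,q}$ contain the targets with parameters $n,q$. By Fact 2.3, it suffices to show that each such class has finite representation dimension.

Put $T=n(q+1)$ and $C=e^{\varepsilon T}$. Fix any stream, and let $P$ be the law of the learner's output on it in a uniformly random round of $(n,T]$.

Fix $h\in\mathcal H_{n,q}$ and a finite set $Y\subseteq\mathcal X$. Let $\mathcal Q$ be the compact convex set of distributions on $\{0,1\}^Y$ that are bounded by $C$ times the marginal of $P$.

For a distribution $\mathcal D$ on $Y$ labeled by $h$, run the learner on $\sigma_h$ followed by independent draws from $\mathcal D$. By group privacy, its output in a uniformly random round of $(n,T]$, restricted to $Y$, has a law in $\mathcal Q$. By (8), its expected error on $\mathcal D$ is at most
$$\Big(\frac12-\frac1q\Big)\Big(1+\frac1q\Big)\le\frac12-\frac1{2q}.$$
The minimax theorem gives one $Q\in\mathcal Q$ whose error probability is at most $1/2-1/(2q)$ at every point of $Y$.

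The majority of $m=6q^2$ draws from $Q$ errs at each point of $Y$ with probability at most $e^{-3}<1/8$. For any $\mathcal D$ as above, it has error at most $1/4$ with probability at least $1/2$. The majority of $m$ draws from $P$ therefore does so with probability at least $C^{-m}/2$.

This last law depends on neither $h$ nor $Y$. A tuple of $\lceil4C^m\rceil$ independent draws from it satisfies Definition 2.2 for $\mathcal H_{n,q}$. ∎

### C.5 Proof of Theorem 4.6

By Theorem 4.5, we may assume that $\mathcal H$ is $\sigma$-Littlestone. It then contains an uncountable Littlestone class. Take $V$ and $c$ from Lemma 4.1, and put
$$p=\min\Big\{\frac12,\frac1{36(e^\varepsilon-1)}\Big\}.$$
Suppose that every adaptive adversary gives $\limsup_T\mathbb E[M(T)]/T<p/2$.

**Locking.** As in Appendix C.4, each $h\in V$ has a finite strategy of some length $n_h$, labeled by $h$, with the following property. Every finite strategy that extends it and is labeled by $h$ satisfies $\mathbb E[M(T)]\le pT/2$, where $T$ is its length. Otherwise successive extensions would form an adversary contradicting our assumption. Uncountably many targets share a value $n_h=n$.

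Among these targets, successively choose $g_i\ne c$ that agrees with $c$ on $u_1,\dots,u_{i-1}$, and choose $u_i$ with $g_i(u_i)\ne c(u_i)$. Lemma 4.1 makes this possible. Color each pair $i<j$ according to whether $g_i(u_j)=c(u_j)$, and pass to an infinite monochromatic set. Fact 2.1 rules out disagreement. After renumbering,
$$g_i(u_j)\ne c(u_j)\iff i=j.$$

**A reference strategy.** Take $L$ large and $N=\lceil L^2e^{\varepsilon(n+L)}\rceil$. The reference strategy first presents $n$ arbitrary fixed examples. In each round $t\in(n,n+L]$, it presents $(u_{j_t},c(u_{j_t}))$.

The index $j_t\in[N]$ maximizes the conditional probability that $h_t(u_j)\ne c(u_j)$ in this experiment, given the earlier outputs on $u_1,\dots,u_N$. Fix the choices in ties and on histories of probability zero. Then $j_t$ is a fixed function of the earlier outputs.

There is an $i\in[N]$ for which the event $E_1=\{j_t=i\text{ for some }t\}$ has reference probability at most $L/N$. Put
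$$A_t=\mathbb I[h_t(u_i)\ne c(u_i)],\qquad B_t=\mathbb I[h_t(u_{j_t})\ne c(u_{j_t})].$$
By the choice of $j_t$, each $A_t-B_t$ has conditional mean at most zero. Lemma A.1 bounds the reference probability of $E_2=\{\sum_t(A_t-B_t)\ge L/3\}$ by $e^{-L/18}$.

**The attack.** Let $F$ contain each round of $(n,n+L]$ independently with probability $p$. Run the locking strategy of $g_i$. Afterwards present $u_i$ in the rounds of $F$ and $u_{j_t}$ in the other rounds, always labeled by $g_i$. For each fixed $F$, this is a finite strategy extending the locking strategy.

Its examples differ from the reference examples in at most $n+L$ rounds. On outputs outside $E_1$, they differ in at most $n+|F|$ rounds. Also, $\mathbb Ee^{\varepsilon|F|}\le e^{p(e^\varepsilon-1)L}\le e^{L/36}$. Lemma A.3 therefore gives, under the attack,
$$\Pr[E_1]\le1/L,\qquad\Pr[E_2\setminus E_1]\le e^{\varepsilon n-L/36}.$$

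A round $t\in F$ is a mistake when $A_t=0$. A round $t\notin F$ is a mistake when $B_t=1$ and $j_t\ne i$. Membership of $t$ in $F$ is independent of $h_1,\dots,h_t$, and $1-p\ge p$. Hence
$$\mathbb E[M(n+L)]\ge p\,\mathbb E\sum_{t=n+1}^{n+L}\big(1-A_t+B_t\,\mathbb I[j_t\ne i]\big)\ge\Big(\frac23-o(1)\Big)pL,$$
because the sum is at least $2L/3$ outside $E_1\cup E_2$. For large $L$, some fixed $F$ thus causes more than $p(n+L)/2$ expected mistakes. This contradicts the locking property. ∎
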